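# Local search on several trees: A short proof of the Könemann–Ravi theorem on MST's with nonuniform degree bounds

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of the bicriteria theorem of Könemann and Ravi on degree-bounded minimum-cost spanning trees. Suppose that an $n$-node graph with nonnegative edge costs has a spanning tree obeying given degree bounds $B_v$, and let $\mathtt{opt}$ be the least cost of such a tree. Using $O(n^4\log^{5/2} n)$ arithmetic operations, we find a spanning tree of cost at most $(1+1/n)\,\mathtt{opt}$ in which each node $v$ has degree below $2B_v+4\sqrt{\log_2 n}+1$. Their theorem follows for every fixed value of its constant $b$, with graphs of bounded size solved by enumeration.

The algorithm solves no linear program. It performs edge swaps on several spanning trees at once, guided by Lagrangean multipliers that are exponential in the total degrees. One matroid intersection then merges the trees.

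**Keywords:** bicriteria approximation, degree-bounded spanning trees, local search, matroid intersection

## 1. INTRODUCTION

### 1.1 Formulation

An instance consists of a simple undirected graph $G=(V,E)$ on $n\ge2$ nodes, costs $c_e\ge0$ on the edges, and an integer $B_v>1$ for each node. We may assume $B_v\le n$. The instance is *feasible* if some spanning tree has degree at most $B_v$ at every node $v$. We consider only feasible instances, fix a cheapest such tree $T^*$, and write $\mathtt{opt}=c(T^*)$.

Running times count arithmetic operations and comparisons. Logarithms without a subscript have base 2.

### 1.2 Previous work and our result

In the absence of costs, the local search of Fürer and Raghavachari [8] exceeds each degree bound by at most one. Fischer [7] applied local search to the minimum spanning trees of a weighted graph. Könemann and Ravi [11] combined his method with Lagrangean relaxation to treat uniform degree bounds. Their later paper allows nonuniform bounds and avoids linear programming. Its main result is the following.

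**THEOREM 1** (see [12, Theorem 2]). *Fix a constant $b>1$. There is a primal-dual algorithm with running time $O(n^6\log n)$ that takes a feasible instance and a parameter $\omega>1$ and returns a spanning tree $T$ with*

1. $\deg_T(v)\le\max\{\frac{\omega}{\omega-1},\omega\}\cdot B_v+2\log_b n+1$ *for all $v\in V$, and*
2. $c(T)<\omega\cdot\mathtt{opt}$ *(to be read as $c(T)=0$ when $\mathtt{opt}=0$).*

The parameters chosen in the analysis of [12] put a further factor $b$ in front of $B_v$. We prove the theorem as stated, without that factor.

Chaudhuri, Rao, Riesenfeld and Talwar [3, 4] obtained other tradeoffs by push-relabel and augmenting path methods. The strongest guarantees come from linear programming. At cost at most $\mathtt{opt}$, Goemans [9] achieved degrees $B_v+2$, and Singh and Lau [14] achieved $B_v+1$; see [1] for a shorter analysis. These bounds are better than ours. They require extreme points of an exponentially large linear program, which are analyzed by uncrossing. Chekuri, Quanrud and Torres [5] approximate that program quickly and round it at random, with an additive $O(\log n)$ term in the degrees.

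We derive Theorem 1 from the following statement.

**THEOREM 2.** *There is a deterministic primal-dual algorithm with running time $O(n^4\log^{5/2}n)$ that takes a feasible instance and returns a spanning tree $T$ with*

1. $\deg_T(v)<2B_v+4\sqrt{\log n}+1$ *for all $v\in V$, and*
2. $c(T)\le(1+1/n)\cdot\mathtt{opt}$.

In the derivation, graphs with $n<2^{4(\log b)^2}$ are solved by enumeration. The constant hidden in the running time of Theorem 1 therefore depends on $b$.

The idea is as follows. Local search on one tree leaves an additive error of $O(\log n)$ in the degrees. Local search on $k$ trees leaves an error of the same order in the *sum* of their degrees, and hence $O(\log n)/k$ in the average. Merging the trees into one adds less than $k$, so we take $k\approx\sqrt{\log n}$. The search is analyzed by a single potential inequality. It needs none of the degree levels, low-expansion sets, step lengths and dual invariants of [12], and it needs neither extreme points nor uncrossing.

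Two ingredients are borrowed. Exponential potentials are used to count swaps in [8, 12], and exponential multipliers are standard in fractional packing [13]. The merging step is Goemans' rounding by orientation and matroid intersection [9]. He obtains the sparse graph it requires from an extreme point, whereas our graph is sparse because it is a union of few trees.

Section 2 collects two lemmas on spanning trees. Section 3 describes the algorithm and proves both theorems.

## 2. MULTIPLIERS, SWAPS AND MATROID INTERSECTION

### 2.1 The Lagrangean dual

Given multipliers $\lambda_v\ge0$ for $v\in V$, write $\lambda(e)=\lambda_u+\lambda_v$ for an edge $e=uv$. The dual value of $\lambda$ is

$$z(\lambda)=\min_{T}\sum_{e\in T}\bigl(c_e+\lambda(e)\bigr)-\sum_{v\in V}B_v\lambda_v ,$$

where $T$ ranges over all spanning trees. Substituting $T^*$ shows that $z(\lambda)\le\mathtt{opt}$.

A *swap* for a spanning tree $T$ is a pair $(e,f)$ in which $f\notin T$ and $e\in T$ lies on the cycle of $T+f$. Performing it replaces $T$ by $T-e+f$. Its *gain* is

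$$\bigl(c_e+\tfrac12\lambda(e)\bigr)-\bigl(c_f+\lambda(f)\bigr).$$

Recall the cycle rule: $T$ is a minimum spanning tree for real weights $w$ if $w_e\le w_f$ for every swap $(e,f)$.

**LEMMA 1.** *Let $\delta\ge0$, and suppose that no swap for $T$ has gain greater than $\delta$. Then*

$$c(T)+\sum_{v\in V}\lambda_v\bigl(\tfrac12\deg_T(v)-B_v\bigr)\le z(\lambda)+n\delta .$$

**PROOF.** Put $w_e=c_e+\frac12\lambda(e)-\delta$ for $e\in T$ and $w_f=c_f+\lambda(f)$ for $f\notin T$. By the cycle rule, $T$ is a minimum spanning tree for $w$. Every edge $e$ satisfies $w_e\le c_e+\lambda(e)$, so

$$c(T)+\tfrac12\sum_v\lambda_v\deg_T(v)-(n-1)\delta=w(T)\le z(\lambda)+\sum_vB_v\lambda_v .\qquad\square$$

### 2.2 Merging spanning trees

We use the following two classical facts about matroids $M_1,M_2$ with rank functions $r_1,r_2$ on a common ground set $F$.

- (Edmonds [6].) If $x\in\mathbb R^F_{\ge0}$ satisfies $x(S)\le\min\{r_1(S),r_2(S)\}$ for all $S\subseteq F$, then $x$ is a convex combination of incidence vectors of common independent sets.
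- (Brezovec, Cornuéjols and Glover [2].) A cheapest common independent set of prescribed size can be found in time $O(|F|\rho(\rho+\tau+\log|F|))$. Here $\rho$ is the smaller of the two ranks, and $\tau$ is the time to find the circuit, if any, created by adding an element to an independent set.

For spanning trees $T_1,\dots,T_k$, not necessarily distinct, the *total degree* of a node $v$ is $d(v)=\sum_i\deg_{T_i}(v)$.

**LEMMA 2** (after Goemans [9]). *Given $k\le n$ spanning trees $T_1,\dots,T_k$, one can find in time $O(kn^3)$ a spanning tree $T$ with*

$$c(T)\le\frac1k\sum_i c(T_i)\qquad\text{and}\qquad\deg_T(v)<\frac{d(v)}k+k\quad\text{for all }v\in V.$$

**PROOF.** Let $F$ be the disjoint union of the $k$ edge sets, so that repeated edges become parallel copies. Root all the trees at the same node, and let $F_v\subseteq F$ consist of the edges that join $v$ to its children. The sets $F_v$ partition $F$. Let $M_1$ be the graphic matroid on $F$. Let $M_2$ be the partition matroid that allows at most $\lceil|F_v|/k\rceil$ edges from each $F_v$.

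Every $S\subseteq F$ is a union of $k$ forests, so $r_1(S)\ge|S|/k$. Keeping $\lceil|S\cap F_v|/k\rceil$ edges of each $S\cap F_v$ shows that $r_2(S)\ge|S|/k$. Hence the vector with all entries $1/k$ is a convex combination of common independent sets. Its entries sum to $n-1$, so all sets used in the combination are spanning trees. One of them costs at most $\frac1k\sum_ic(T_i)$.

Let $T$ be a cheapest common independent set of size $n-1$. It is found in time $O(kn^3)$, because $|F|\le kn$ and $\rho,\tau=O(n)$.

At the root, $\deg_T(v)\le\lceil d(v)/k\rceil<d(v)/k+k$. Any other node $v$ is incident to $d(v)-k$ edges of $F_v$ and to $k$ edges that lead to its parents. Thus $\deg_T(v)\le\lceil d(v)/k\rceil-1+k<d(v)/k+k$. $\square$

## 3. MINIMUM-COST DEGREE-BOUNDED SPANNING TREES

Let $k=\lceil2\sqrt{\log n}\,\rceil$, and note that $2\le k\le n$. The search takes a scale $\gamma>0$ as input and maintains $k$ spanning trees. The trees determine the multipliers through their total degrees:

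$$\lambda_v=\mu\cdot2^{s_v},\qquad\text{where}\quad s_v=d(v)-2kB_v\quad\text{and}\quad\mu=\gamma/n^2. \tag{1}$$

Inserting an edge into a tree thus doubles the multipliers of its endpoints, and deleting an edge halves them.

---

**Algorithm 1** Local search on $k$ trees at scale $\gamma$.

1. Let each of $T_1,\dots,T_k$ be a minimum spanning tree for $c$.
2. Repeat $2k^2n^2$ times:
   - Compute $\lambda$ from (1).
   - If some $T_i$ has a swap of positive gain, perform a swap whose gain is largest over all $k$ trees.
3. Return $T_1,\dots,T_k$.

---

We measure progress by the potential

$$\Phi=\sum_{i=1}^kc(T_i)+\sum_{v\in V}\lambda_v ,$$

with $\lambda$ given by (1) for the current trees. In Section 3.3 we show that, for every $\gamma>0$, the returned trees satisfy

$$\Phi\le k\cdot\mathtt{opt}+(n+1)\mu. \tag{2}$$

All terms of $\Phi$ are nonnegative, so this one inequality controls both costs and degrees. The full algorithm chooses $\gamma$ as described next, runs Algorithm 1, and merges the returned trees by Lemma 2.

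### 3.1 Choosing $\gamma$

Call $\gamma$ *good* if the trees returned at scale $\gamma$ satisfy

$$d(v)\le2kB_v+4\log n\qquad\text{for all }v\in V. \tag{3}$$

Let $\gamma^*$ be the largest cost of an edge of $T^*$, so that $\gamma^*\le\mathtt{opt}\le(n-1)\gamma^*$.

**CLAIM 1.** *Every positive $\gamma\ge\gamma^*$ is good.*

**PROOF.** We have $\mathtt{opt}\le(n-1)n^2\mu$. By (2),

$$2^{s_v}\le\Phi/\mu\le k(n-1)n^2+n+1\le kn^3\le n^4 .\qquad\square$$

Let $\Gamma$ be the sorted set consisting of $1$ and all positive edge costs. Its largest element is good by Claim 1. Binary search therefore finds a good $\gamma\in\Gamma$ that either is the smallest element of $\Gamma$ or immediately follows an element that is not good. This does not require goodness to be monotone. We use this $\gamma$.

### 3.2 Analysis: Performance guarantee

Let $T$ be the merged tree. Lemma 2, inequality (3) and the choice of $k$ give

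$$\deg_T(v)<2B_v+\frac{4\log n}{k}+k<2B_v+4\sqrt{\log n}+1 .$$

Lemma 2, inequality (2) and $k\ge2$ give

$$c(T)\le\frac\Phi k\le\mathtt{opt}+\frac{(n+1)\gamma}{kn^2}\le\mathtt{opt}+\frac\gamma n .$$

Suppose that $\mathtt{opt}>0$. Then $\gamma^*\in\Gamma$, and by Claim 1 every element of $\Gamma$ that is not good lies below $\gamma^*$. Hence $\gamma\le\gamma^*\le\mathtt{opt}$, and $c(T)\le(1+1/n)\,\mathtt{opt}$.

Suppose that $\mathtt{opt}=0$. Then all of $\Gamma$ is good, so $\gamma=\min\Gamma$. Now $c(T)\le\gamma/n$ is smaller than every positive edge cost, and therefore $c(T)=0$.

### 3.3 Proof of (2)

Consider one iteration. Let $\delta$ be the gain of the swap performed, or $0$ if no swap is performed.

First, $\Phi$ drops by at least $\delta$. For a swap $(e,f)$, deleting $e$ lowers $\Phi$ by exactly $c_e+\frac12\lambda(e)$ and increases no multiplier. Inserting $f$ afterwards raises $\Phi$ by at most $c_f+\lambda(f)$.

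Second, no swap for any tree has gain greater than $\delta$ at the start of the iteration. Summing Lemma 1 over the $k$ trees and using $z(\lambda)\le\mathtt{opt}$ gives

$$\sum_ic(T_i)+\tfrac12\sum_v\lambda_vs_v\le k\cdot\mathtt{opt}+kn\delta. \tag{4}$$

Every integer $j$ satisfies $2^j\ge1+j$. Taking $j=1-s_v$ and multiplying by $\lambda_v/2$ yields $\mu\ge\lambda_v-\frac12\lambda_vs_v$. The left-hand side of (4) is therefore at least $\Phi-n\mu$, and so

$$D:=\Phi-k\cdot\mathtt{opt}-n\mu\le kn\delta .$$

It follows that the iteration replaces $D$ by a value of at most $D-\delta\le(1-\frac1{kn})D$.

Initially $c(T_i)\le\mathtt{opt}$ and $s_v\le kn$, so $D\le n2^{kn}\mu\le4^{kn}\mu$. After $2k^2n^2$ iterations we have $D\le\exp(-2kn)\,4^{kn}\mu\le\mu$, which is (2). $\square$

### 3.4 Analysis: Running time

For a given non-tree edge $f=uv$, the best swap removes an edge maximizing $c_e+\frac12\lambda(e)$ on the tree path from $u$ to $v$. One traversal of the tree from each node finds these edges for all pairs $u,v$ in time $O(n^2)$. The exponents in (1) have absolute value $O(kn)$, so $\lambda$ can be computed in time $O(kn^2)$.

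An iteration thus takes time $O(kn^2)$, and Algorithm 1 takes time $O(k^3n^4)$. The binary search calls it $O(\log n)$ times, and the merge takes time $O(kn^3)$. The total is $O(n^4\log^{5/2}n)$. This completes the proof of Theorem 2. $\square$

### 3.5 Proof of Theorem 1

If $\omega\le1+1/n$, then $\omega/(\omega-1)>n$ and every spanning tree meets the degree guarantee. We return a minimum spanning tree, which costs at most $\mathtt{opt}$.

If $\log n<4(\log b)^2$, then $n$ is bounded in terms of the constant $b$. We find $T^*$ by enumeration in constant time.

In all other cases we apply Theorem 2. Here $1+1/n<\omega$ and $4\sqrt{\log n}\le2\log n/\log b=2\log_bn$. Since $\max\{\frac\omega{\omega-1},\omega\}\ge2$ for every $\omega>1$, both guarantees follow. $\square$

**Remark.** Merging in pairs reduces the additive term further; compare the balancing of spanning trees in [10]. The analysis of the search used only $2\le k\le n$. Let $k$ instead be the least power of two with $k\ge\max\{2,\log n\}$, and merge the trees two at a time in $\log k$ rounds. By Lemma 2, each round adds less than $2$ to the average degree of a node and does not raise the average cost. The final tree has cost at most $(1+1/n)\,\mathtt{opt}$ and degrees below $2B_v+2\log\log n+6$. The running time becomes $O(n^4\log^4n)$.
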